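\documentclass[a4paper,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\s}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\mathcal{E}}
\newcommand{\eb}{\overline{\mathcal{E}}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Policy Search: Reweighted Local Optima Enjoy\\ a Global Guarantee that is Linear in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local Policy Search looks for a good policy by making small moves in a restricted policy space. Scherrer and Geist proved that, when this space is convex, the loss of any local optimum is at most a greedy approximation error times a concentration coefficient times the \emph{square} of the horizon. They asked whether this is tight, and whether another search could efficiently avoid the square. We show that their bound is attained exactly. We then show that \emph{any} sequence of averaged local optima, computed under explicit state weights, contains a stationary policy of the search space whose loss bound is \emph{linear} in the horizon. If the greedy error is measured in supremum norm, the concentration coefficient also disappears from the approximation term. Such a sequence is found in a polynomial number of projected ascent steps, independent of the number of states, and the approximation term is optimal, including its constant. Our greedy error is taken over averages of value functions of the space. We prove that the same guarantee without these averages is PPAD-hard to achieve.
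\end{abstract}

\section{Introduction}

We study the control of a discounted Markov Decision Process (MDP) that is too large to be solved exactly, so that one settles for a policy in a restricted space $\Pi$. Approximate Dynamic Programming (ADP) does this by repeatedly fitting a greedy policy. Local Policy Search (LPS) instead climbs the value function, averaged over a distribution $\nu$, until no small move helps.

Both approaches have global guarantees. These multiply an error term, which measures how well $\Pi$ represents greedy policies, by a concentration coefficient and a power of the horizon $H=1/(1-\gamma)$. Building on the analysis of Conservative Policy Iteration (CPI) \cite{KL}, Scherrer and Geist \cite{SG} showed that every local optimum in a convex space has such a guarantee. Their factor is $H^2C$, where $C$ compares $\nu$ with the occupancy measure of an optimal policy. Among the policy iteration schemes compared in \cite{Sch}, a factor linear in $H$ is obtained only with non-stationary policies and with a coefficient that can be arbitrarily larger than $C$. Other linear bounds require an accurate approximation of the action values \cite{AKLM,CAPI,Russo}. To our knowledge, no efficient method was known to reach the factor $HC$ in a general convex space under a condition on greedy errors alone.

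Our main result (Theorem~\ref{th:main}) reaches this factor with a stationary policy of $\Pi$. More generally, it gives the factor $HC^{1/q}$ when the greedy error is measured in $L_q(\nu)$, and the factor $H$ for $q=\infty$. No sharper analysis of ordinary local optima can do this, because the bound of \cite{SG} is attained (Theorem~\ref{th:tight}). We therefore change the search in two ways. The first-order condition is only required on average over several policies, and it is imposed under weights that favor the states where the past policies can still be improved. The averaging enlarges the set of value functions at which the greedy error is measured. Theorem~\ref{th:hard} shows that some such change is needed for efficiency.

Section~\ref{sec:background} fixes the notation and recalls the earlier bound. The new guarantee is established in Section~\ref{sec:main}. Section~\ref{sec:discussion} compares it with previous work, proves the lower bounds and gives a version based on sampling. Section~\ref{sec:conclusion} lists the questions that remain.

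\section{Background and notations}
\label{sec:background}

The MDP has finite state and action spaces $\s$ and $\A$, transition kernel $P$, reward $r$ and discount factor $\gamma\in(0,1)$. We set $H=1/(1-\gamma)$. Functions on $\s$ are column vectors and measures are row vectors. For a function $w$ and a measure $\nu$, we write $w\nu$ for the measure $s\mapsto w(s)\nu(s)$. The positive part $x_+=\max(x,0)$ and the subtraction of a scalar act componentwise.

A policy $\pi$ is stationary and may be stochastic. It has reward vector $r_\pi$, transition matrix $P_\pi$ and Bellman operator $T_\pi v=r_\pi+\gamma P_\pi v$, whose fixed point is $v_\pi$. We put $Q_\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)v_\pi(s')$ and $Tv=\max_\pi T_\pi v$. We fix an optimal policy $\pi_*$, with value $v_*$.

The occupancy measure of $\pi$ from a distribution $\mu$ is $d_{\mu,\pi}=(1-\gamma)\mu(I-\gamma P_\pi)^{-1}$. The search uses a distribution $\nu$, and performance is measured under $\mu$. Let $C_\pi=\|d_{\mu,\pi}/\nu\|_\infty$ be the least constant such that $d_{\mu,\pi}\le C_\pi\nu$, and let $C=C_{\pi_*}$. Bounds with an infinite coefficient are void.

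The search space $\Pi$ is a nonempty, compact and convex set of policies. We let $B>0$ be a known bound on $|Q_\pi(s,a)-Q_\pi(s,a')|$ over all $\pi\in\Pi$, $s$, $a$ and $a'$. For rewards in $[0,1]$ one may take $B=H$.

The derivative of $J_\nu(\pi)=\nu v_\pi$ at $\pi$ in the direction $\pi'-\pi$ equals $Hd_{\nu,\pi}(T_{\pi'}v_\pi-v_\pi)$. If it is at most $\epsilon$ for all $\pi'\in\Pi$, then $\pi\in\Pi$ is called an $\epsilon$-local optimum of $J_\nu$. Theorem~3 of \cite{SG} states that such a policy satisfies
\begin{equation}
\label{eq:SG}
\mu(v_*-v_\pi)\le HC\,\big(H\e_\nu(\Pi)+\epsilon\big).
\end{equation}
Here $\e_\nu$ is the first of the two greedy complexities used in that paper:
\[
\e_\nu(\Pi)=\max_{\pi\in\Pi}\min_{\pi'\in\Pi}d_{\nu,\pi}(Tv_\pi-T_{\pi'}v_\pi),
\qquad
\e'_\nu(\Pi)=\max_{\pi\in\Pi}\min_{\pi'\in\Pi}\nu(Tv_\pi-T_{\pi'}v_\pi).
\]
Since $\nu\le Hd_{\nu,\pi}$, we have $\e'_\nu(\Pi)\le H\e_\nu(\Pi)$.

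Finally, a \emph{population} $p$ is a finitely supported distribution on $\Pi$. Its value and its advantage are
\[
v_p=\E_{\pi\sim p}[v_\pi],\qquad A_p(s,a)=\E_{\pi\sim p}[Q_\pi(s,a)-v_\pi(s)].
\]
Thus $v_p$ is the value of drawing one policy from $p$ and following it forever. In general it differs from the value of the averaged policy. Because $Q_\pi$ is an affine function of $v_\pi$,
\begin{equation}
\label{eq:adv}
(Tv_p-v_p)(s)=\max_a A_p(s,a).
\end{equation}
This residual is nonnegative for a single policy, but it may be negative for a population.

\section{Main result}
\label{sec:main}

We start by extending first-order optimality to populations and to arbitrary state weights.

\begin{definition}[averaged $\epsilon$-local optimum]
\label{def:local}
Let $\rho$ be a nonnegative measure on $\s$. A population $p$ is an averaged $\epsilon$-local optimum for $\rho$ if
\[
\forall\pi'\in\Pi,\qquad
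\rho(T_{\pi'}v_p-v_p)=\E_{\pi\sim p}\big[\rho(T_{\pi'}v_\pi-v_\pi)\big]\le\epsilon.
\]
\end{definition}

For a single policy $\pi$ and $\rho=Hd_{\nu,\pi}$, this is $\epsilon$-local optimality for $J_\nu$. When $\rho$ is prescribed in advance, the condition need not come from an objective function. Our first result is that local ascent nevertheless achieves it.

For $f,g\in\mathbb{R}^{\s\times\A}$, write $\langle f,g\rangle=\sum_{s,a}\nu(s)f(s,a)g(s,a)$, and let $\|\cdot\|$ be the associated seminorm. Fix weights $w\in[0,1]^\s$, an integer $m\ge1$ and any $\pi_1\in\Pi$. Given $\pi_t$, set
\[
G_t(s,a)=w(s)\big(Q_{\pi_t}(s,a)-\bar Q_t(s)\big),\qquad
y_t=\pi_t+\beta G_t,\qquad \beta=\frac{4}{B\sqrt{|\A|m}},
\]
where $\bar Q_t(s)$ is the midpoint of the range of $Q_{\pi_t}(s,\cdot)$. A \emph{projected ascent step} selects any $\pi_{t+1}\in\Pi$ such that
\begin{equation}
\label{eq:step}
\forall\pi'\in\Pi,\qquad\langle y_t-\pi_{t+1},\pi'-\pi_{t+1}\rangle\le 1/m.
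\end{equation}
An exact projection of $y_t$ onto $\Pi$ satisfies this with right-hand side zero.\footnote{The maximum over $\pi'$ in \eqref{eq:step} is the Frank--Wolfe gap of $\frac12\|y_t-\cdot\|^2$, whose curvature constant on $\Pi$ is at most $2$. So $O(m)$ linear maximizations over $\Pi$, that is, cost-sensitive classifications, also suffice \cite[Theorem~2]{Jaggi}.}

\begin{theorem}
\label{th:inner}
The uniform distribution on $\pi_1,\dots,\pi_m$ is an averaged $B\sqrt{|\A|/m}$-local optimum for $w\nu$.
\end{theorem}
\begin{proof}
We follow the analysis of online gradient ascent \cite{Zink}. Fix $\pi'\in\Pi$. Expanding $\|y_t-\pi'\|^2$ around $\pi_{t+1}$ and using \eqref{eq:step} gives
\[
\|\pi_{t+1}-\pi'\|^2-\frac2m\le\|y_t-\pi'\|^2
=\|\pi_t-\pi'\|^2-2\beta\langle G_t,\pi'-\pi_t\rangle+\beta^2\|G_t\|^2.
\]
We have $\|\pi_1-\pi'\|^2\le2$ and $\|G_t\|^2\le|\A|B^2/4$. Summing over $t$, we get
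\[
\frac1m\sum_{t=1}^m\langle G_t,\pi'-\pi_t\rangle
\le\frac{2}{\beta m}+\frac{\beta|\A|B^2}{8}=B\sqrt{|\A|/m}.
\]
The centering $\bar Q_t$ cancels in each inner product, so $\langle G_t,\pi'-\pi_t\rangle=(w\nu)(T_{\pi'}v_{\pi_t}-v_{\pi_t})$.
\end{proof}

One averaged local optimum does not suffice for the argument behind \eqref{eq:SG}. That argument changes measure from $d_{\mu,\pi_*}$ to $\nu$, which requires a nonnegative residual. For a population, negative residuals in some states can hide large positive residuals in the states visited by $\pi_*$. We prevent this cancellation by moving the weight towards the states whose accumulated residual is large. Fix a tolerance $\theta\in[0,B]$ and an integer $K\ge1$, and put
\[
\delta_K=B\sqrt{\frac{2\ln(|\A|+1)}{K}},\qquad \eta=\frac{\delta_K}{B^2}.
\]

\begin{definition}[reweighted sequence]
Populations $p_1,\dots,p_K$ form a reweighted sequence of $\epsilon$-local optima if each $p_k$ is an averaged $\epsilon$-local optimum for $w_k\nu$, where
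\begin{equation}
\label{eq:weights}
w_k(s)=\frac{Z_k(s)}{1+Z_k(s)},\qquad
Z_k(s)=\sum_{a\in\A}\exp\Big(\eta\sum_{j<k}\big(A_{p_j}(s,a)-\theta\big)\Big).
\end{equation}
We write $\bar p=\frac1K\sum_kp_k$.
\end{definition}

The weights $w_k$ depend only on $p_1,\dots,p_{k-1}$, so Theorem~\ref{th:inner} builds such a sequence one term at a time. We also need to measure the quality of the search space.

\begin{definition}[greedy complexity with tolerance $\theta$]
For $v\in\mathbb{R}^\s$, let
\[
e_\theta(v)=\min_{\pi'\in\Pi}\nu(Tv-T_{\pi'}v-\theta)_+,
\qquad\text{and let}\qquad
\eb_{\nu,\theta}(\Pi)=\sup_p e_\theta(v_p),
\]
where $p$ ranges over all populations.
\end{definition}

For $\theta=0$, this is $\e'_\nu(\Pi)$ with populations in place of single policies. For $\theta>0$, only the part of the greedy error above $\theta$ is counted. Our second result is that reweighting controls the \emph{positive part} of the residual.

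\begin{theorem}
\label{th:outer}
Any reweighted sequence of $\epsilon$-local optima satisfies
\[
\nu(Tv_{\bar p}-v_{\bar p}-\theta)_+\le\frac1K\sum_{k=1}^Ke_\theta(v_{p_k})+\epsilon+\delta_K.
\]
\end{theorem}

The proof uses the regret bound of exponential weights \cite{CBL}, with one extra expert whose payoff is always zero.

\begin{lemma}
\label{lem:hedge}
Let $x_1,\dots,x_K\in\mathbb{R}^\A$. Assume that, for each $k$, some interval of length $2B$ contains $0$ and all coordinates of $x_k$. Let
\[
W_k=1+\sum_a e^{\eta\sum_{j<k}x_j(a)},\qquad \xi_k(a)=\frac{e^{\eta\sum_{j<k}x_j(a)}}{W_k}.
\]
Then
\[
\Big(\max_a\frac1K\sum_kx_k(a)\Big)_+\le\frac1K\sum_k\sum_a\xi_k(a)x_k(a)+\delta_K.
\]
\end{lemma}
\begin{proof}
Let $X$ equal $x_k(a)$ with probability $\xi_k(a)$, and $0$ with the remaining probability $1/W_k$. By Hoeffding's lemma,
\[
\ln(W_{k+1}/W_k)=\ln\E[e^{\eta X}]\le\eta\sum_a\xi_k(a)x_k(a)+\eta^2B^2/2.
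\]
Sum over $k$, and use $W_1=|\A|+1$ and $\ln W_{K+1}\ge\eta(\max_a\sum_kx_k(a))_+$. After division by $\eta K$, the remainder is $\ln(|\A|+1)/(\eta K)+\eta B^2/2=\delta_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:outer}]
Fix a state $s$ and let $x_k(a)=A_{p_k}(s,a)-\theta$. For each $\pi\in\Pi$, the numbers $Q_\pi(s,a)-v_\pi(s)$ lie in an interval of length $B$ that contains $0$. Averaging the endpoints shows the same for $A_{p_k}(s,\cdot)$. As $0\le\theta\le B$, Lemma~\ref{lem:hedge} applies.

We have $\sum_a\xi_k(a)=w_k(s)$, hence $\sum_a\xi_k(a)x_k(a)\le w_k(s)\max_ax_k(a)$. Also $A_{\bar p}=\frac1K\sum_kA_{p_k}$. By \eqref{eq:adv}, the lemma therefore gives
\begin{equation}
\label{eq:statewise}
(Tv_{\bar p}-v_{\bar p}-\theta)_+(s)\le\frac1K\sum_kw_k(s)\,(Tv_{p_k}-v_{p_k}-\theta)(s)+\delta_K.
\end{equation}
Let $\pi'_k\in\Pi$ attain the minimum in $e_\theta(v_{p_k})$. Using $0\le w_k\le1$ for the first term below and Definition~\ref{def:local} for the second,
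\begin{align}
(w_k\nu)(Tv_{p_k}-v_{p_k}-\theta)
&=(w_k\nu)(Tv_{p_k}-T_{\pi'_k}v_{p_k}-\theta)+(w_k\nu)(T_{\pi'_k}v_{p_k}-v_{p_k})\notag\\
&\le e_\theta(v_{p_k})+\epsilon.\label{eq:split}
\end{align}
Integrating \eqref{eq:statewise} against $\nu$ and inserting \eqref{eq:split} proves the claim.
\end{proof}

Together, the two theorems give our main result.

\begin{theorem}
\label{th:main}
Let $\theta\in[0,B]$ and let $p_1,\dots,p_K$ be any reweighted sequence of $\epsilon$-local optima. For every distribution $\mu$ and every policy $\pi'$, in $\Pi$ or not,
\begin{equation}
\label{eq:main}
\E_{\pi\sim\bar p}\big[\mu(v_{\pi'}-v_\pi)\big]
\le\frac{1}{1-\gamma}\left(\theta+\left\|\frac{d_{\mu,\pi'}}{\nu}\right\|_\infty\big(\bar e+\epsilon+\delta_K\big)\right),
\end{equation}
where $\bar e=\frac1K\sum_ke_\theta(v_{p_k})\le\eb_{\nu,\theta}(\Pi)$.

In particular, for any $\epsilon>0$, a total of $\lceil2B^2\ln(|\A|+1)/\epsilon^2\rceil\cdot\lceil|\A|B^2/\epsilon^2\rceil$ projected ascent steps produces a list of policies of $\Pi$ whose best member $\pi$ under $\mu$ satisfies
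\begin{equation}
\label{eq:final}
\mu(v_*-v_\pi)\le H\big(\theta+C\,\eb_{\nu,\theta}(\Pi)\big)+2HC\epsilon.
\end{equation}
\end{theorem}
\begin{proof}
For every $v\in\mathbb{R}^\s$ we have $v_{\pi'}-v=(I-\gamma P_{\pi'})^{-1}(T_{\pi'}v-v)$ and $T_{\pi'}v-v\le\theta+(Tv-v-\theta)_+$. Hence
\begin{equation}
\label{eq:residual}
\mu(v_{\pi'}-v)=Hd_{\mu,\pi'}(T_{\pi'}v-v)\le H\big(\theta+C_{\pi'}\,\nu(Tv-v-\theta)_+\big).
\end{equation}
Taking $v=v_{\bar p}$ and applying Theorem~\ref{th:outer} gives \eqref{eq:main}. For \eqref{eq:final}, let $K$ and $m$ be the two factors in the step count. Then $\delta_K\le\epsilon$, and Theorem~\ref{th:inner} supplies each $p_k$ in $m$ steps. The best policy in the support of $\bar p$ does at least as well as the average.
\end{proof}

\section{Discussion}
\label{sec:discussion}

With $\theta=0$, Theorem~\ref{th:main} replaces the term $H^2C\e_\nu(\Pi)$ of \eqref{eq:SG} by $HC\eb_{\nu,0}(\Pi)$, and the policy still belongs to $\Pi$. We first identify the sources of our argument, then examine each factor of the bound, and finally turn to its use.

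\subsection{Closely related analysis}

The closest result is \eqref{eq:SG}, which descends from the analysis of Kakade and Langford \cite{KL}. The split \eqref{eq:split} and the change of measure \eqref{eq:residual} are adapted from these two papers. Later work on stationary points of $J_\nu$ refines the coefficient, treats parameterized spaces and gives convergence rates \cite{AKLM,BR,SKM}. Theorem~\ref{th:tight} below shows that such points cannot satisfy \eqref{eq:final} in general. Russo \cite{Russo} does obtain a bound linear in $H$ for them, in the special case of state aggregation, with an error given by the variation of the action values within a cell.

The Bellman residual was studied as a criterion for policy search in \cite{GPP}, and averaged advantages serve as a certificate of optimality in \cite{JL}. Running an expert algorithm in each state goes back to Even-Dar, Kakade and Mansour \cite{EKM}, and underlies the analysis of natural policy gradient \cite{AKLM}. There the experts define the policy, so the policy space must be able to follow their updates. Li, Zhang and Jiang \cite{LZJ} study the difficulty that arises when a parameterization couples the states. They propose a distributionally robust update related to conditional value at risk, with a guarantee in terms of a compatible approximation error. In our proof the experts only define the weights, and $\Pi$ need not represent them.

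The online learning tools are not new. Definition~\ref{def:local} is an expected variational inequality in the sense of \cite{EVI}. Running a regret minimizer in blocks, while an outer rule changes the direction between blocks, is the approachability scheme of Mannor, Perchet and Stoltz \cite{MPS}, developed further by Marinov et al.\ \cite{Mar}. The tolerance $\theta$ is the threshold in the formula of Rockafellar and Uryasev for conditional value at risk \cite{RU}. Our contribution is to show that a small greedy error lets this scheme control the positive Bellman residual from inside $\Pi$, and to prove the resulting guarantee and its limits.

\subsection{Relations to bounds of approximate dynamic programming}

Table~\ref{tab} lists the approximation terms. PSDP$_\infty$ is the infinite-horizon form of Policy Search by Dynamic Programming analyzed in \cite{Sch}. Its error $e$ bounds the $\nu$-weighted greedy error at the values of the non-stationary policies it builds. Its second coefficient is $C^{(1)}=(1-\gamma)\sum_i\gamma^i\|\mu P_{\pi_*}^i/\nu\|_\infty$, which is at least $C$ and can be arbitrarily larger \cite{Sch}. For $1\le q\le\infty$ we set
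\[
\eb^{(q)}(\Pi)=\sup_p\min_{\pi'\in\Pi}\|Tv_p-T_{\pi'}v_p\|_{L_q(\nu)},
\qquad\text{so that}\quad \eb^{(1)}(\Pi)=\eb_{\nu,0}(\Pi).
\]

\begin{table}[ht]
\centering
\caption{Approximation terms of the guarantees. The error terms differ, as discussed in the text.}
\label{tab}
\begin{tabular}{|l||c|c|c|c|}
\hline
 & output & horizon & concentration & error\\ \hline\hline
LPS, CPI \cite{SG,KL} & in $\Pi$ & $H^2$ & $C$ & $\e_\nu(\Pi)$\\ \hline
PSDP$_\infty$ \cite{Sch} & non-stationary & $H^2$ & $C$ & $e\log(1/e)$\\ \hline
PSDP$_\infty$ \cite{Sch} & non-stationary & $H$ & $C^{(1)}$ & $e$\\ \hline
Theorem~\ref{th:main}, $\theta=0$ & in $\Pi$ & $H$ & $C$ & $\eb^{(1)}(\Pi)$\\ \hline
Theorem~\ref{th:main}, tuned $\theta$ & in $\Pi$ & $H$ & $C^{1/q}$ & $\eb^{(q)}(\Pi)$\\ \hline
\end{tabular}
\end{table}

\textbf{Horizon term.} One small example settles the tightness question of \cite{SG}, separates the two searches and shows that our approximation term is optimal.

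\begin{theorem}
\label{th:tight}
Fix $\gamma\in(0,1)$, $C\ge1$ and $c>0$. Each of the following occurs in an MDP with two states and two actions.
\begin{enumerate}
\item[(i)] The concentration coefficient is $C$, $\eb_{\nu,c}(\Pi)=0$, and a $0$-local optimum of $J_\nu$ has loss
\[
H^2C\,\e_\nu(\Pi)=H(HC-1)c.
\]
\item[(ii)] The coefficient is $C$, and $\Pi$ consists of one policy. Its loss equals $H^2C\e_\nu(\Pi)$, and also equals $H(\theta+C\eb_{\nu,\theta}(\Pi))$ for every $\theta\in[0,(HC-1)c]$.
\item[(iii)] For any prescribed $0<g<(H-1)c$, the coefficient is $1$, $\eb_{\nu,0}(\Pi)=0$, and a policy with loss $Hg$ is a strict local maximum of $J_\rho$ over $\Pi$ for every distribution $\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $g>0$. In state $1$, action $1$ earns $g$ and stays, while action $0$ earns $0$ and leads to state $2$. State $2$ is absorbing. There, action $0$ earns $0$ and action $1$ earns $-c$. Take $\mu=(1,0)$ and $\nu=(1/C,1-1/C)$. The optimal policy stays in state $1$, so $\mu v_*=Hg$ and the coefficient is $C$.

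Let $\pi^x$ play action $1$ with probability $x$ in both states, and let $\Pi=\{\pi^x:x\in[0,1]\}$. The Bellman equations give
\begin{equation}
\label{eq:example}
v_{\pi^x}(2)=-xHc,\qquad v_{\pi^x}(1)-v_{\pi^x}(2)=\frac{x(g+c)}{1-\gamma x}\ge0.
\end{equation}
So $v_p(1)\ge v_p(2)$ for every population, and action $1$ is greedy in state $1$. It follows that $Tv_p-T_{\pi^1}v_p=(0,c)^\top$, and $\eb_{\nu,c}(\Pi)=0$. The policy $\pi^0$ has value $0$ and loss $Hg$, and $d_{\nu,\pi^0}=(\frac1{HC},1-\frac1{HC})$.

For (i), take $g=(HC-1)c$. Then, for every $x$,
\[
d_{\nu,\pi^0}(T_{\pi^x}v_{\pi^0}-v_{\pi^0})=x\Big(\frac{g}{HC}-\Big(1-\frac1{HC}\Big)c\Big)=0.
\]
Thus $\pi^0$ is a $0$-local optimum, and its contribution to $\e_\nu(\Pi)$ is $d_{\nu,\pi^0}(Tv_{\pi^0}-v_{\pi^0})=g/(HC)$. The contribution of any other $\pi^x$ is at most $c\,d_{\nu,\pi^x}(2)\le c(1-\frac1{HC})=g/(HC)$. Hence $H^2C\e_\nu(\Pi)=Hg$.

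For (ii), keep this $g$ and replace $\Pi$ by $\{\pi^0\}$. The greedy error is $(g,0)^\top$. So $\e_\nu(\Pi)=g/(HC)$, and $\eb_{\nu,\theta}(\Pi)=(g-\theta)/C$ for $\theta\le g$.

For (iii), use the whole segment of policies, with $C=1$. Then $\nu(2)=0$, so $\eb_{\nu,0}(\Pi)=0$. By \eqref{eq:example}, the derivatives of $v_{\pi^x}(1)$ and $v_{\pi^x}(2)$ at $x=0$ are $g-(H-1)c$ and $-Hc$. Both are negative.
\end{proof}

In case (i), the bound \eqref{eq:final} with $\theta=c$ tends to $Hc$ as $\epsilon\to0$. This is smaller than the actual loss of the ordinary local optimum by a factor $HC-1$. In case (iii), our bound with $\theta=0$ tends to zero, whereas no choice of starting distribution removes the bad local maximum. By (ii), no method that returns a member of $\Pi$ can improve the constant in the approximation term of \eqref{eq:final}.

\medskip
\textbf{Concentration coefficients.} For each $q\in[1,\infty]$, a suitable tolerance turns \eqref{eq:final} into
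\begin{equation}
\label{eq:Lq}
\mu(v_*-v_\pi)\le HC^{1/q}\,\eb^{(q)}(\Pi)+2HC\epsilon.
\end{equation}
To see this, let $z=C^{1/q}\eb^{(q)}(\Pi)$. If $q=1$ or $z=0$, take $\theta=0$. If $z\ge B$, take $\theta=B$, for which $\eb_{\nu,\theta}(\Pi)=0$. Otherwise, if $q=\infty$, take $\theta=z$, for which again $\eb_{\nu,\theta}(\Pi)=0$. In the remaining case take $\theta=(1-1/q)z$. Young's inequality gives $(x-\theta)_+\le x^q/(qz^{q-1})$ for $x\ge0$. Hence $C\eb_{\nu,\theta}(\Pi)\le z/q$, which proves \eqref{eq:Lq}.

For $q=\infty$, the coefficient $C$ multiplies only the optimization error. A poor choice of $\nu$ with $C<\infty$ then costs computation but does not multiply the final error. Theorem~\ref{th:tight}(i) shows that ordinary local optima lack this property.

\medskip
\textbf{Error terms.} Three complexities could be placed after the factor $HC$, namely $\e_\nu$, $\e'_\nu$ and $\eb_{\nu,0}$. The first is ruled out by Theorem~\ref{th:tight}(ii).

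The second gives a valid guarantee. The Hartman--Stampacchia theorem \cite{HS} states that, for a continuous map $F$ from a nonempty compact convex set $X\subset\mathbb{R}^d$ to $\mathbb{R}^d$, some $x\in X$ satisfies $F(x)\cdot(y-x)\le0$ for all $y\in X$. With $X=\Pi$ and $F(\pi)(s,a)=\rho(s)Q_\pi(s,a)$, it shows that Definition~\ref{def:local} can always be met by a single policy, with $\epsilon=0$. For any reweighted sequence of single policies and $\theta=0$, we have
\[
\bar e\le\e'_\nu(\Pi)\le H\e_\nu(\Pi).
\]
So for these sequences the approximation term of \eqref{eq:main} never exceeds that of \eqref{eq:SG}.

A single policy that meets Definition~\ref{def:local} with $\rho=\nu$ solves the ``better learning problem'' of \cite[Section~4.3]{SG}. Its residual is nonnegative, so \eqref{eq:residual} gives\footnote{The bound is written with $\e_\nu$ in \cite{SG}. Theorem~\ref{th:tight}(ii) shows that it should read $\e'_\nu$.}
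\begin{equation}
\label{eq:selfgreedy}
\mu(v_*-v_\pi)\le HC\big(\e'_\nu(\Pi)+\epsilon\big).
\end{equation}
Scherrer and Geist asked whether such a policy can be found efficiently. We show that it is hard to find any policy of $\Pi$ with this guarantee. We use the theorem of Chen, Deng and Teng \cite{CDT} that the following problem is PPAD-complete: given an $n\times n$ two-player game with rational payoffs in $[0,1]$, find mixed strategies from which neither player gains more than $1/n$ by deviating.

\begin{theorem}
\label{th:hard}
From such a game one can build, in polynomial time, an MDP, a distribution $\mu=\nu$ and a space $\Pi$ affinely parameterized by two simplices, with
\[
H=O(n^3),\qquad C=1,\qquad \e'_\nu(\Pi)\le e^{-n},
\]
such that any $\pi\in\Pi$ with $\mu(v_*-v_\pi)\le1/(16n^2)$ yields a $1/n$-approximate equilibrium.

Consequently, unless $\mathrm{PPAD}\subseteq\mathrm{FP}$, there is no constant $\kappa$ for which an algorithm polynomial in the input size, $H$ and $1/\epsilon$ always returns $\pi\in\Pi$ with loss at most $(HC)^\kappa(\e'_\nu(\Pi)+\epsilon)$.
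\end{theorem}
\begin{proof}
Let $U^i_{aj}$ be the payoff of player $i\in\{1,2\}$ for playing $a$ against $j$. Put $L=32n^3$ and $H=2(L+1)$, so that $\gamma^{L+1}\ge1/2$. The actions are $0,\dots,n$. The states are $s_1$, $s_2$, an absorbing sink, and test states $(i,a,b,t,z)$ with $1\le a,b\le n$ and integers $|z|\le t\le L$.
\begin{itemize}
\item In $s_i$, action $0$ loops. Action $a\ge1$ leads to $(i,a,b,0,0)$, with $b$ uniform.
\item In a test state with $t<L$, action $j\ge1$ increases $t$ by one. It increases $z$ by one with probability $(1+U^i_{bj}-U^i_{aj})/2$, and otherwise decreases $z$ by one. Action $0$ behaves as action $1$.
\item When $t=L$, all actions lead to the sink, with reward $-1$ if $z\ge L/(4n)$.
\end{itemize}
All other rewards are zero. Let $\mu=\nu$ be uniform on $\{s_1,s_2\}$. No reward is positive, so we may take $\pi_*$ to loop in $s_1$ and $s_2$. Then $\mu v_*=0$ and $C=1$.

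The space $\Pi$ has one policy for each pair $(x^1,x^2)$ of distributions on $\{1,\dots,n\}$. This policy plays $x^i$ in $s_i$, plays $x^{3-i}$ in the test states of player $i$, and plays action $1$ in the sink. Fix such a policy $\pi$ and let $u^i_a=\sum_jU^i_{aj}x^{3-i}_j$. At the end of test $(i,a,b)$, the counter $z$ is a sum of $L$ independent signs with mean $u^i_b-u^i_a$. By Hoeffding's inequality, a deviation from its expectation of at least $L/(4n)$ in a given direction has probability at most $\exp(-L/(32n^2))=e^{-n}$.

If $a$ maximizes $u^i_a$, the mean is nonpositive for every $b$, so $Q_\pi(s_i,a)\ge-e^{-n}$. Some policy of $\Pi$ plays such an action in both $s_1$ and $s_2$. Since $Tv_\pi\le0$, this proves $\e'_\nu(\Pi)\le e^{-n}$.

Call $a$ bad for player $i$ if $u^i_a\le\max_bu^i_b-1/(2n)$. After a bad action, $b$ is a best response with probability at least $1/n$. The penalty then occurs with probability at least $1-e^{-n}\ge1/2$. Hence $Q_\pi(s_i,a)\le-\gamma^{L+1}/(2n)\le-1/(4n)$, and for each $i$,
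\[
\mu(v_*-v_\pi)\ge\frac{x^i(\text{bad actions})}{8n}.
\]
If the loss is at most $1/(16n^2)$, each player puts mass at most $1/(2n)$ on bad actions. Each player then gains at most $1/(2n)+1/(2n)$ by deviating.

For the last claim, take $\epsilon=1/(32n^2H^{\kappa})$, where we may assume that $\kappa$ is a positive integer. For all large $n$, we have $H^\kappa(e^{-n}+\epsilon)\le1/(16n^2)$. Games with boundedly many actions are solved by enumerating supports.
\end{proof}

By \eqref{eq:selfgreedy}, the better learning problem is itself PPAD-hard at inverse polynomial accuracy. Thus, for policies of $\Pi$, the factor $HC$ is impossible with $\e_\nu$, possible but PPAD-hard with $\e'_\nu$, and attained in polynomially many steps with $\eb_{\nu,0}$.

\subsection{Practical and theoretical consequences of our analysis}

\textbf{Learning from rollouts.} The weights \eqref{eq:weights} need not be stored for all states, nor estimated accurately. Assume that $r\in[0,1]$, take $B=H$, and let $\Pi$ be the convex hull of policies $\phi_1,\dots,\phi_N$, with $N\ge2$. Assume also that we can draw a state from $\nu$ and start several rollouts from it.

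A rollout of $\pi$ from $(s,a)$ stops at an independent time $\tau$, with $\Pr(\tau=t)=(1-\gamma)\gamma^t$, and returns $Hr(s_\tau,a_\tau)$. This is an unbiased estimate $\hat Q(a)\in[0,H]$ of $Q_\pi(s,a)$, and it takes $H$ steps on average. To estimate $A_p(s,\cdot)$ without bias, draw $\pi\sim p$, run one rollout per action, and return $\hat A(a)=\hat Q(a)-\sum_{a'}\pi(a'|s)\hat Q(a')$.

Round $k$ consists of the following steps for $t=1,\dots,m$, each with fresh randomness.
\begin{enumerate}
\item Set $\pi_t=\sum_i\lambda_t(i)\phi_i$, where $\lambda_t(i)\propto\exp(\alpha\sum_{u<t}g_u(i))$ and $\alpha=\sqrt{8\ln N/m}/H$.
\item Draw $s\sim\nu$. Compute $\hat w$ from \eqref{eq:weights}, replacing each $A_{p_j}(s,\cdot)$, $j<k$, by one independent estimate.
\item Run one rollout of $\pi_t$ per action from $s$, and set $g_t(i)=\hat w\sum_a\phi_i(a|s)\hat Q(a)$.
\end{enumerate}
The population $p_k$ is uniform on $\pi_1,\dots,\pi_m$.

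\begin{theorem}
This procedure uses at most $|\A|K^2m$ rollouts. A policy $\pi$ drawn from $\bar p$ satisfies, for every $\mu$,
\[
\E\big[\mu(v_*-v_\pi)\big]\le H\big(\theta+C\eb_{\nu,\theta}(\Pi)\big)+HC\Big(\delta_K+3H\sqrt{\tfrac{\ln N}{2m}}\Big).
\]
\end{theorem}
\begin{proof}
Each step of round $k$ uses $k|\A|$ rollouts, which gives the count. Let $\tilde w_k(s)\in[0,1]$ be the expectation of $\hat w$ given $s$ and $p_1,\dots,p_{k-1}$, and let
\[
\epsilon_k=\max_{\pi'\in\Pi}(\tilde w_k\nu)(T_{\pi'}v_{p_k}-v_{p_k}).
\]

We first bound $\epsilon_k$. Let $X_t(i)=g_t(i)-\sum_{i'}\lambda_t(i')g_t(i')\in[-H,H]$. Given the past and $s$, the estimates $\hat w$ and $\hat Q$ are independent. The mean of $X_t(i)$ given the past is therefore $M_t(i)=(\tilde w_k\nu)(T_{\phi_i}v_{\pi_t}-v_{\pi_t})$. The maximum defining $\epsilon_k$ is attained at some $\phi_i$, so
\[
m\epsilon_k=\max_i\sum_tM_t(i)\le\max_i\sum_tX_t(i)+\max_i\sum_t\big(M_t(i)-X_t(i)\big).
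\]
The first term is the regret of exponential weights with payoffs in $[0,H]$. It is at most $\ln N/\alpha+\alpha mH^2/8=H\sqrt{m\ln N/2}$ \cite[Theorem~2.2]{CBL}. In the second term, each sum is a martingale, and is sub-Gaussian with variance factor $mH^2$ by Hoeffding's lemma. The expected maximum of $N$ such variables is at most $H\sqrt{2m\ln N}$. Thus $\E[\epsilon_k]\le3H\sqrt{\ln N/(2m)}$.

We next show that \eqref{eq:statewise} holds with $\tilde w_k$ in place of $w_k$. Condition on the whole run and fix $s$. For the analysis only, draw independent estimates $\hat A_k$ of $A_{p_k}(s,\cdot)$ for $k=1,\dots,K$. The coordinates of $\hat A_k$ lie in an interval of length $H$ containing $0$, so Lemma~\ref{lem:hedge} applies to $x_k=\hat A_k-\theta$. Take expectations over these estimates. By Jensen's inequality, the left side is at least $(Tv_{\bar p}-v_{\bar p}-\theta)_+(s)$. On the right, $\xi_k$ is independent of $x_k$ and $\sum_a\E[\xi_k(a)]=\tilde w_k(s)$. Therefore
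\[
\E\Big[\sum_a\xi_k(a)x_k(a)\Big]=\sum_a\E[\xi_k(a)]\big(A_{p_k}(s,a)-\theta\big)\le\tilde w_k(s)(Tv_{p_k}-v_{p_k}-\theta)(s),
\]
as required. Finally, \eqref{eq:split} holds with $\tilde w_k$ and $\epsilon_k$. We apply \eqref{eq:residual} to $v_{\bar p}$ and take the expectation over the run.
\end{proof}

So \eqref{eq:final} holds in expectation after $O(|\A|H^6\ln^2(|\A|+1)\ln N/\epsilon^6)$ rollouts, for $0<\epsilon\le H$, whatever the number of states.

\medskip
\textbf{Choice of the tolerance.} The best $\theta$ need not be known. Since $\eb_{\nu,\theta}(\Pi)$ is nonincreasing in $\theta$, rounding $\theta$ up to a grid of mesh $\epsilon$ on $[0,B]$ adds at most $H\epsilon$ to \eqref{eq:final}. One can run the search at each grid point and keep the best policy under $\mu$. We do not claim that $\eb_{\nu,0}(\Pi)\le H\e_\nu(\Pi)$ in general. However, adding one $\epsilon$-local optimum of $J_\nu$ to the candidates gives, since $C\ge1$,
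\[
\mu(v_*-v_\pi)\le\min\Big\{H\min_{\theta\in[0,B]}\big(\theta+C\eb_{\nu,\theta}(\Pi)\big),\;H^2C\e_\nu(\Pi)\Big\}+3HC\epsilon.
\]
This approximation term is never larger than that of \eqref{eq:SG}, and by Theorem~\ref{th:tight} it can be smaller by an arbitrary factor.

\medskip
\textbf{Spaces derived from a critic.} A usual reason for a small greedy error applies to populations at no cost. Let $\mathcal F$ be a convex set of functions on $\s\times\A$, for instance a linear space, and suppose that $\Pi$ contains a greedy policy for each $f\in\mathcal F$. Suppose also that each $\pi\in\Pi$ has some $f_\pi\in\mathcal F$ with $\|\max_a|Q_\pi-f_\pi|\|_{L_q(\nu)}\le\delta$. By the triangle inequality, $f=\E_{\pi\sim p}[f_\pi]\in\mathcal F$ is equally close to $Q=\E_{\pi\sim p}[Q_\pi]$. A greedy policy for $f$ loses at most $2\max_a|Q-f|$ in each state, so $\eb^{(q)}(\Pi)\le2\delta$. Then \eqref{eq:Lq} gives the approximation term $2HC^{1/q}\delta$ without fitting any critic. Our condition is weaker than this one, since it only asks $\Pi$ to select good actions.

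\section{Conclusion}
\label{sec:conclusion}

The factor $H^2C$ in the guarantee of Scherrer and Geist is exact for local optima of the expected value, but it is not a limit of local search in a convex policy space. Averaging the first-order condition and reweighting the states reduce it to $HC$, and to $H$ for uniformly bounded greedy errors. The policy remains stationary and inside the space. The greedy error is measured at averages of value functions, and measuring it at single policies only would make the guarantee PPAD-hard to achieve.

Two questions remain. Our search takes $O(\epsilon^{-4})$ ascent steps, against $O(\epsilon^{-2})$ iterations for CPI, and we do not know whether this gap is necessary. Our sampling procedure also restarts several rollouts from each sampled state, and it is open whether one trajectory per sampled state is enough.

\begin{thebibliography}{99}

\bibitem{AKLM} A.~Agarwal, S.~Kakade, J.~Lee and G.~Mahajan. On the theory of policy gradient methods: optimality, approximation, and distribution shift. \emph{JMLR}, 2021.

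\bibitem{BR} J.~Bhandari and D.~Russo. Global optimality guarantees for policy gradient methods. \emph{Operations Research}, 2024.

\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{CDT} X.~Chen, X.~Deng and S.-H.~Teng. Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM}, 2009.

\bibitem{EKM} E.~Even-Dar, S.~Kakade and Y.~Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 2009.

\bibitem{GPP} M.~Geist, B.~Piot and O.~Pietquin. Is the Bellman residual a bad proxy? \emph{NIPS}, 2017.

\bibitem{HS} P.~Hartman and G.~Stampacchia. On some non-linear elliptic differential-functional equations. \emph{Acta Mathematica}, 1966.

\bibitem{Jaggi} M.~Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.

\bibitem{JL} C.~Ju and G.~Lan. Strongly-polynomial time and validation analysis of policy gradient methods. Preprint, 2024.

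\bibitem{KL} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

\bibitem{LZJ} X.~Li, Y.~Zhang and N.~Jiang. Beyond state-wise mirror descent: offline policy optimization with parametric policies. arXiv:2602.23811, 2026.

\bibitem{MPS} S.~Mannor, V.~Perchet and G.~Stoltz. Approachability in unknown games: online learning meets multi-objective optimization. \emph{COLT}, 2014. arXiv:1402.2043.

\bibitem{Mar} T.~V.~Marinov, M.~Mohri, P.~Okoroafor, J.~Schneider and J.~Zimmert. Efficient opportunistic approachability. arXiv:2602.21328, 2026.

\bibitem{RU} R.~T.~Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2000.

\bibitem{Russo} D.~Russo. Approximation benefits of policy gradient methods with aggregated states. \emph{Management Science}, 2023. arXiv:2007.11684.

\bibitem{Sch} B.~Scherrer. Approximate policy iteration schemes: a comparison. \emph{ICML}, 2014. arXiv:1405.2878.

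\bibitem{SG} B.~Scherrer and M.~Geist. Policy search: any local optimum enjoys a global performance guarantee. arXiv preprint, June 2013.

\bibitem{SKM} U.~Sherman, T.~Koren and Y.~Mansour. Convergence of policy mirror descent beyond compatible function approximation. arXiv:2502.11033, 2025.

\bibitem{CAPI} G.~Weisz, A.~Gy\"orgy, T.~Kozuno and C.~Szepesv\'ari. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. \emph{NeurIPS}, 2022.

\bibitem{EVI} B.~H.~Zhang, I.~Anagnostides, E.~Tewolde, R.~E.~Berker, G.~Farina, V.~Conitzer and T.~Sandholm. Expected variational inequalities. \emph{ICML}, 2025.

\bibitem{Zink} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}
\end{document}
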